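# Why Is Privacy Compatible with Truthfulness? A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Xiao showed that a truthful mechanism can be made differentially private, while remaining exactly truthful and nearly as efficient, whenever there are few types and the objective is anonymous and insensitive. His transformation adds truncated geometric noise to the histogram of reports, and most of the proof deals with the truncation.

We give a simpler, self-contained proof. We add a *fixed* number of dummy players, with a bias towards crowds in which every type is well represented. Nothing has to be truncated, and privacy follows from relabelling dummies and the pigeonhole principle. We obtain Xiao's explicit efficiency bound with privacy parameter $\varepsilon$ in place of $2\varepsilon$, and without his monotonicity assumption.

## 1 Introduction

A mechanism that collects personal information has two obligations to its participants. It should reveal little about any one of them, which is formalized by differential privacy [5, 6]. It should also give them no reason to lie, which is formalized by truthfulness. Privacy requires noise, and noise added carelessly can make lying profitable.

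The main theorem of Xiao [10, Theorems 2.2 and 4.3] shows that both obligations can be met when the type space is small. It converts a truthful and efficient mechanism into one that is private, truthful, and efficient (PTE). His key observation is that non-negative noise in the histogram of reports amounts to extra players, and a truthful mechanism stays truthful when extra players join.

**Where the difficulty lies** After this observation, truthfulness and efficiency take a few lines each. The remaining task is to choose the extra players so that they hide any single report. The usual approach perturbs each count independently, cuts the noise off at both ends, and then accounts for the damage. We show that the task becomes easier if the total number of extra players is fixed in advance.

## 2 Our results

### 2.1 A simpler transformation

Our contribution is a new proof of the following theorem.

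**Theorem 2.1** (Xiao; informal, see Theorem 4.1)**.** *In a game with $q$ types and an anonymous, insensitive objective, every truthful mechanism can be made $(\varepsilon,\eta)$-differentially private and kept truthful by adding $O(q\log(q/\eta)/\varepsilon)$ dummy players. The further loss in the objective is of the same order. Moneylessness and computational efficiency are preserved.*

**The idea** Let $\tau\approx\ln(q/\eta)/\varepsilon$. We add a crowd of exactly $2q\tau$ dummies. A crowd scores one point for each of its first $\tau$ dummies of each type, and each point multiplies its probability by $e^\varepsilon$.

If a player switches from type $a$ to type $b$, relabelling one dummy from $b$ to $a$ hides the switch and costs at most one point. This fails only if the crowd has no dummy of type $b$. But some type always has at least $2\tau$ dummies, and relabelling $\tau$ of those as $b$ then gains $\tau$ points. So crowds with no $b$ are exponentially unlikely.

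Section 4 contains the whole proof. The appendices are not needed for it. Appendix A shows that relabelling also gives a short analysis of Xiao's own mechanism, with his constants. Appendix B improves $\log(q/\eta)$ to $\log(2/\eta)$.

### 2.2 Comparison with related work

**The original proof** Padding with extra players, and the resulting arguments for truthfulness and efficiency, are due to Xiao [10]. His privacy proof quotes the privacy theorem for geometric noise, computes its tail, and resets the noise when it is too large. It then splits each event into three parts to control the reset (his Lemma 3.2 and Appendix B.1). We use none of these steps.

Xiao also uses a random permutation to reduce general mechanisms to ones that read only the histogram. His proof that this preserves truthfulness has eight cases (his Appendix A). We permute the reports themselves, rather than a list rebuilt from their histogram, and the cases disappear.

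**Independent padding** Dummy records are a standard tool in differential privacy; see Feldman et al. [7] for recent references. Case et al. [2] analyze geometric noise conditioned to lie in $\{0,\dots,2\tau\}$ and use it to pad histograms. Substituting this noise into Xiao's argument is the shortest route to the theorem that we know from earlier work.

That route has two boundary events, since a count can be too small to decrease or too large to increase. It evaluates their mass from a geometric series, combines the guarantees for two counts, and runs the original mechanism on a random number of players. With a fixed total there is one boundary event, no series or composition step, and one population size. The saving is smaller than the saving over [10], and independent noise is easier to sample. Independent noise also avoids the $\log q$ term, as we do in Appendix B.

**Padding with a fixed total** Li et al. [9], building on the privacy blanket of Balle et al. [1], add a fixed number of independent uniform dummies. They offset a changed report by a changed dummy, which is our first relabelling. Their analysis uses Chernoff bounds and needs on the order of $q\log(1/\eta)/\varepsilon^2$ dummies, which is too many for Theorem 2.1.

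Dharangutte et al. [4] restrict Laplace weights to integer vectors with prescribed sums. Their noise takes negative values, so it cannot be read as extra players. Our distribution is a relative of theirs: it equals shifted two-sided geometric noise, conditioned on being non-negative and on having twice its expected total. It also has the form of the exponential mechanism of McSherry and Talwar [11], with a score that ignores the reports. We have not seen this choice of distribution, or the pigeonhole argument that it permits, elsewhere.

**Other PTE mechanisms** Chen et al. [3] construct truthful private mechanisms for several problems in which players value their privacy. Huang and Kannan [8] treat all social welfare games, using payments. Neither paper transforms an arbitrary truthful mechanism.

## 3 Preliminaries

We use the model of [10]. We write $e_j$ for the $j$'th standard basis vector of $\mathbb Z^q$.

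**Games** A game has a type space $Q=\{1,\dots,q\}$, an outcome space $S$, a valuation $v:Q\times S\to[-1,1]$, and a global utility $w(t,s)$ defined for lists $t$ of types of any length. The non-participation type $\perp$ of [10] counts as one of the $q$ types. The *histogram* $h(t)$ records how often each type occurs in $t$.

The global utility is *anonymous* if it depends on $t$ only through $h=h(t)$, and we then write $w(h,s)$. It is also *insensitive* if $|w(h,s)-w(h',s)|\le\|h-h'\|_1$ for all $h,h',s$.

**Mechanisms** A mechanism $M$ maps a list of reports, of any length, to a random pair $(s,p)$. Here $s\in S$, and $p:Q\to\mathbb R$ gives the payment owed for each report. We call $M$ *moneyless* if $p$ is always zero, and a *histogram mechanism* if it reads only $h(t)$.

1. $M$ is *truthful* if for every list $t$ and every list $t'$ that differs from it only in an entry $i$,
$$\mathbb E_{(s,p)\leftarrow M(t)}[v(t_i,s)-p(t_i)]\ \ge\ \mathbb E_{(s,p)\leftarrow M(t')}[v(t_i,s)-p(t'_i)].$$
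By averaging, randomized misreports are then unprofitable too.

2. $M$ is *$\delta$-efficient* if $\mathbb E_{(s,p)\leftarrow M(t)}[w(t,s)]\ge w(t,s^*)-\delta(n)$ for all $n$, all $t\in Q^n$ and all $s^*\in S$.

When discussing running time, we treat real arithmetic and biased coin flips as elementary operations.

**Differential privacy** $M$ is *$(\varepsilon,\eta)$-differentially private* if for all lists $t,t'$ that differ in one entry and all events $U$,
$$\Pr[M(t)\in U]\le e^\varepsilon\Pr[M(t')\in U]+\eta .$$
The condition is vacuous for $\eta\ge1$, so we assume $\eta<1$.

**Definition 3.1.** A mechanism is *$(\varepsilon,\eta,\delta)$-PTE* if it is $(\varepsilon,\eta)$-differentially private, truthful, and $\delta$-efficient.

## 4 PTE Mechanisms

### 4.1 The transformation

**Theorem 4.1.** *Consider a game with $q$ types and an anonymous, insensitive global utility, and let $M$ be a truthful and $\delta$-efficient mechanism for it. Given $\varepsilon,\eta>0$, let $\tau$ be a positive integer with $qe^{-\varepsilon\tau}\le\eta$, and put $N=2q\tau$. Then the mechanism $M'$ of Algorithm 4.2 is $(\varepsilon,\eta,\delta')$-PTE, where*
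$$\delta'(n)=\delta(n+N)+2N .$$
*If $M$ is moneyless, so is $M'$. The mechanism $M'$ makes one call to $M$ and performs $O(n+qN^2)$ further operations.*

A *crowd* is a vector $z\in\mathbb Z_{\ge0}^q$ with $\sum_j z_j=N$. Its *score* is
$$c(z)=\sum_{j=1}^q\min(z_j,\tau).$$

> **Input:** reports $t_1,\dots,t_n$.
>
> 1. Draw a crowd $z$ with probability $\mu(z)$ proportional to $e^{\varepsilon c(z)}$.
> 2. Append $z_j$ dummy reports of each type $j$, and apply a uniformly random permutation to the $n+N$ reports.
> 3. Run $M$ on the resulting list and output its result.

**Algorithm 4.2.** The mechanism $M'$. For a histogram mechanism, steps 2 and 3 just output $M(h(t)+z)$.

*Proof of Theorem 4.1.* Fix $t\in Q^n$ and let $h=h(t)$.

**Truthfulness** Condition on the crowd and the permutation, which are independent of the reports. Player $i$ now fills one fixed position in the input of $M$, and the other positions do not depend on her report. Since $M$ is truthful, she cannot gain by lying.

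**Efficiency** Condition in the same way. By insensitivity, $w(h,\cdot)$ and $w(h+z,\cdot)$ differ by at most $N$. So the outcome $s$ satisfies, for every $s^*$,
$$\begin{aligned}
\mathbb E[w(h,s)]&\ge\mathbb E[w(h+z,s)]-N\\
&\ge w(h+z,s^*)-\delta(n+N)-N\ \ge\ w(h,s^*)-\delta(n+N)-2N .
\end{aligned}$$

**Privacy** Let $t'$ arise from $t$ by changing one report from $a$ to $b\ne a$, so that its histogram is $h'=h-e_a+e_b$. Fix an event $U$. The distribution of a shuffled list depends only on its histogram $g$, so we may write $f(g)\in[0,1]$ for the probability that $M$ maps it into $U$.

*Relabel one dummy.* If $z_b\ge1$, then $z'=z-e_b+e_a$ is a crowd with $h'+z'=h+z$ and $c(z')\ge c(z)-1$. The map $z\mapsto z'$ is injective, so
$$\begin{aligned}
\Pr[M'(t)\in U]&\le\sum_{z:\,z_b\ge1}\mu(z)f(h+z)+\Pr[z_b=0]\\
&\le e^\varepsilon\sum_{z'}\mu(z')f(h'+z')+\Pr[z_b=0]\\
&=e^\varepsilon\Pr[M'(t')\in U]+\Pr[z_b=0],
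\end{aligned}$$
where the second sum runs over all crowds.

*Relabel $\tau$ dummies.* Since $N=2q\tau$, every crowd with $z_b=0$ lies in one of the sets
$$A_j=\{z: z_b=0,\ z_j\ge2\tau\},\qquad j\ne b .$$
On $A_j$, the injection $z\mapsto z-\tau e_j+\tau e_b$ raises the score by exactly $\tau$, because type $j$ keeps its $\tau$ points and type $b$ gains $\tau$. The image of $A_j$ therefore has probability $e^{\varepsilon\tau}\mu(A_j)$, which is at most $1$. Hence $\Pr[z_b=0]\le qe^{-\varepsilon\tau}\le\eta$.

**Payments and running time** The payment function is the one returned by $M$, so moneylessness is preserved. The crowd is drawn by routine dynamic programming. Put $\phi(k)=e^{\varepsilon\min(k,\tau)}$, and for $m\le N$ tabulate
$$W_1(m)=\phi(m),\qquad W_j(m)=\sum_{k=0}^m\phi(k)W_{j-1}(m-k).$$
For $j=q,\dots,2$, with $m$ dummies still unassigned, set $z_j=k$ with probability $\phi(k)W_{j-1}(m-k)/W_j(m)$. Give the remaining dummies type $1$. The probabilities telescope to $\prod_j\phi(z_j)/W_q(N)=\mu(z)$, and the cost is $O(qN^2)$ operations. ■

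### 4.2 Recovering the original statement

Theorem 4.3 of [10] assumes in addition that $M$ is a histogram mechanism and that $\delta$ is non-decreasing. It provides a $(2\varepsilon,\eta,\delta')$-PTE mechanism, preserving moneylessness and computational efficiency, with
$$\delta'(n)=\delta\big(n+O(q\log(q/\eta)/\varepsilon)\big)+O(q\log(q/\eta)/\varepsilon).$$
This follows from Theorem 4.1 with $\tau=\lceil\ln(q/\eta)/\varepsilon\rceil$. Here, as in [10], the $O(\cdot)$ notation absorbs the rounding of $\tau$ to an integer.

Nothing is lost in the constants. The proof in [10] gives $\delta'(n)=\delta(n+2q\tau)+4q\tau$ for integers $\tau$ with $2qe^{-\varepsilon\tau}/(1+e^{-\varepsilon})\le\eta$. Every such $\tau$ is allowed in Theorem 4.1, which gives the same $\delta'$ with $\varepsilon$ in place of $2\varepsilon$. The statement in [10] also names a particular mechanism, and Proposition A.1 proves the claim for that one as well.

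## 5 Conclusions

Fixing the number of dummies leaves only one way for a report to be exposed: the crowd may lack a type. Making the crowd twice as large as its score can reward ensures that there are always spare dummies to supply that type. These two facts give Xiao's theorem. Like that theorem, ours concerns truthfulness with respect to outcomes and payments. It does not address the explicit privacy costs studied in [3] and in Section 5 of [10].

## A The original mechanism

Put $\alpha=e^{-\varepsilon}$ and $B=\{0,\dots,2\tau\}^q$. Let $\gamma$ be the distribution on $\mathbb Z^q$ given by
$$\gamma(y)=\prod_{j=1}^q\frac{1-\alpha}{1+\alpha}\,\alpha^{|y_j-\tau|}.$$
Algorithm 4.4 of [10], which we call $M''$, draws $y\leftarrow\gamma$. It sets $z=y$ if $y\in B$ and $z=(\tau,\dots,\tau)$ otherwise, and outputs $M(h+z)$. It plainly preserves moneylessness and computational efficiency.

**Proposition A.1** (Xiao)**.** *Let the game and $M$ be as in Theorem 4.1, with $M$ a histogram mechanism and $\delta$ non-decreasing. If $2q\alpha^\tau/(1+\alpha)\le\eta$, then $M''$ is $(2\varepsilon,\eta,\delta')$-PTE with $\delta'(n)=\delta(n+2q\tau)+4q\tau$.*

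*Proof.* Truthfulness and efficiency follow as in Section 4.1, with $\|z\|_1\le2q\tau$ dummies in place of $N$ and using the monotonicity of $\delta$.

For privacy, keep the notation of that section and let $I=\{1,\dots,2\tau-1\}^q$. Summing the geometric tails in each coordinate gives $\Pr[y\notin I]\le2q\alpha^\tau/(1+\alpha)\le\eta$. For $y\in I$, the vector $y'=y-e_b+e_a$ lies in $B$ and satisfies $h'+y'=h+y$ and $\gamma(y)\le e^{2\varepsilon}\gamma(y')$. Therefore
$$\begin{aligned}
\Pr[M''(t)\in U]&\le\sum_{y\in I}\gamma(y)f(h+y)+\eta\\
&\le e^{2\varepsilon}\sum_{y'\in B}\gamma(y')f(h'+y')+\eta\ \le\ e^{2\varepsilon}\Pr[M''(t')\in U]+\eta .\qquad■
\end{aligned}$$

## B Removing the $\log q$ term

**Proposition B.1.** *Theorem 4.1 also holds with $N=4q\tau$, for any positive integer $\tau$ with $2e^{-\varepsilon\tau}\le\eta$.*

*Proof.* Only the bound on $\Pr[z_b=0]$ changes. Every crowd now satisfies
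$$\sum_{j:\,z_j\ge2\tau}(z_j-\tau)\ \ge\ \sum_{j=1}^q(z_j-2\tau)\ =\ \frac N2 .$$
The injection on $A_j$ sends $z$ to a crowd with probability $e^{\varepsilon\tau}\mu(z)$ and with $j$'th coordinate $z_j-\tau$. Hence
$$\frac N2\Pr[z_b=0]\ \le\ \sum_{j\ne b}\sum_{z\in A_j}\mu(z)(z_j-\tau)\ \le\ e^{-\varepsilon\tau}\sum_{j\ne b}\mathbb E_\mu[z_j]\ \le\ Ne^{-\varepsilon\tau},$$
and so $\Pr[z_b=0]\le2e^{-\varepsilon\tau}\le\eta$. ■
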